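\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Price of Universality in Testing\\ with Distribution Function Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing whether the distribution function of $n$ independent observations lies in a given band. Liu and Tewfik introduced an empirical likelihood ratio test for this problem and stated that its error exponents are optimal relative to smoothed competitors. We prove a finite-sample theorem that applies to all competitors. For a band of width $\delta$, the test has, against every alternative at once, at most twice the miss probability of the best test of level $e^{-t}$ that knows the alternative. Its own level is at most $e^{-t+C\rho}$, where $\rho=t^{1/3}[\delta^{-1}\log(e+n/t)]^{2/3}$. For continuous bands, no test can reduce the order of this loss. The bounds match in $n$, $\delta$ and $t$, from $t$ of order $\delta^{-1}\log(n\delta)$ up to $t$ of order $n$. For continuous bands whose boundaries touch, we show that the false alarm exponent stated by Liu and Tewfik holds if and only if the contact set carries no probability.
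\end{abstract}

\section{Introduction}
This paper determines how much a robust detector loses by not knowing the alternative. The null hypothesis says that the cumulative distribution function (CDF) of the data lies between two given functions. Kolmogorov balls, L\'evy balls and envelopes of measured noise distributions all have this form. Building on Owen's empirical likelihood \cite{owen}, Liu and Tewfik \cite{LT} proposed the empirical likelihood ratio test with distribution function constraints (ELRDF). Their main theorem makes two assertions. The test with threshold $\eta$ has false alarm exponent at least $\eta$. Its miss exponent is no worse than that of any test whose rejection region, after enlargement in the L\'evy metric, has false alarm exponent above $\eta$.

A statement of this kind neglects all factors $e^{o(n)}$, does not show the role of the width of the band, and restricts the competing tests. On a finite alphabet much more is known, since Hoeffding's test matches the Neyman--Pearson test up to a polynomial factor in the level \cite{hoeffding}. We find the corresponding factor for a band. At a fixed small exponent $\eta$ it is $\exp\{\Theta((n/\delta^2)^{1/3})\}$.

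\subsection{Our contribution}
First, for every band of width at least $\delta$ and every sample size, we bound the worst-case false alarm probability of the ELRDF and compare its miss probability with that of an arbitrary randomized test at an arbitrary alternative (Theorem~\ref{thm1}). No smoothing is used, and neither the boundaries nor the distributions need be continuous.

Second, we identify the continuous bands for which the false alarm assertion of \cite{LT} is true (Theorem~\ref{thm2}). It holds when the boundaries meet only on a set of probability zero. Otherwise it fails for every $\eta>0$.

Third, we prove a converse for all tests (Theorem~\ref{thm3}). It shows that the loss in Theorem~\ref{thm1} has the best possible order, including its logarithmic factor. It also gives the order of the second term in the log false alarm probability of the ELRDF.

\subsection{Related work}
Hoeffding's analysis of multinomial models \cite{hoeffding} was extended to exponential families by Kallenberg \cite{kallenberg}. Second-order results on finite alphabets are given in \cite{HRK}. On general sample spaces, Tusn\'ady \cite{tusnady} attained the optimal exponent by using finite partitions. The smoothed notion of optimality in \cite{LT} is due to Zeitouni and Gutman \cite{ZG}. Kitamura, Santos and Shaikh \cite{KSS} studied it for moment constraints, where the false alarm bound also needs conditions on the null.

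The closest later result that we know is that of Yang and Chen \cite{YC}. For a fixed L\'evy ball around a continuous law, they find the exact exponents of the empirical likelihood test and prove optimality among tests with an open rejection region that does not depend on $n$. Their results are of first order. Our finite-sample bounds apply to their test as well (Example~\ref{ex1}). Among recent works, \cite{VE} gives finite-sample bounds for tests designed for a specified class of alternatives, and \cite{SR} studies asymptotic instance optimality of robust tests.

Cube-root rates are familiar in coding and prediction with monotone classes \cite{shamir,KKM}. Our upper bound uses three classical ideas: the taut string \cite{DK}, Shtarkov's integral \cite{shtarkov}, and the cyclic shift argument \cite{spitzer}, which also underlies the study of the Grenander estimator in \cite{GP}. The comparison of miss probabilities rests on the least favorable pairs of Huber and Strassen \cite{HS}. The staircases in our converse resemble those used by Birg\'e \cite{birge} for monotone densities.

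Section~\ref{sec2} states the finite-sample theorem. Section~\ref{sec3} treats boundaries that touch, and Section~\ref{sec4} gives the converse. Sections~\ref{sec5} and~\ref{sec6} contain examples and conclusions. The proofs are in the appendices.

\section{Detection with a Band of Distribution Functions}\label{sec2}
\subsection{Problem formulation}
The observations $X_1,\dots,X_n$ are i.i.d.\ in a closed interval $\cX=[x_-,x_+]\subseteq[-\infty,\infty]$. Their order statistics are $X_{(1)}\le\dots\le X_{(n)}$ and their empirical distribution is $F_e$. We identify a distribution on $\cX$ with its CDF. Given two CDFs $F_l\le F_u$, the null hypothesis is the band
\[
\cF=\{F:\ F_l\le F\le F_u\}.
\]
Put
\[
l(x)=F_l(x-),\qquad u(x)=F_u(x),\qquad I(x)=[l(x),u(x)],
\]
so that $l(x_-)=0$ and $u(x_+)=1$. Write $|\cdot|$ for Lebesgue measure. The band has \emph{width at least (at most) $\delta$} if $|I(x)|\ge\delta$ (respectively $\le\delta$) for all $x\in\cX$. It is \emph{continuous} if $l$ and $u$ are continuous on $\cX$.

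We shall often use the following coupling. If $V$ is uniform on $[0,1]$ and $F\in\cF$, then $X=F^{-1}(V)$ has law $F$ and
\begin{equation}\label{coupling}
V\in I(X).
\end{equation}
Conversely, any $X$ satisfying \eqref{coupling} has its law in $\cF$, because $X\le x$ implies $V\le F_u(x)$ and $X>x$ implies $V\ge F_l(x)$.

A test is a Borel map $\Omega:\cX^n\to[0,1]$ that gives the probability of rejecting the null. Define
\[
P_F(\Omega)=\sup_{F\in\cF}\E_F\Omega,\qquad P_M(\Omega,Q)=1-\E_Q\Omega,\qquad
\beta_n(\alpha,Q)=\inf_{P_F(\Omega)\le\alpha}P_M(\Omega,Q).
\]
Thus $\beta_n$ is the smallest miss probability available to a designer who knows $Q$. We keep the dependence on $Q$, whereas \cite{LT} takes the supremum over $Q\notin\cF$. That supremum is at least $1-P_F(\Omega)$, since alternatives come arbitrarily close to $\cF$ in total variation.

Logarithms are natural and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

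\subsection{The test and its weights}
For a probability vector $w$, let $W_i=w_1+\dots+w_i$ and $W_0=0$. The ELRDF statistic is
\begin{equation}\label{stat}
T_n=\min_w\Big\{-\sum_{i=1}^n\log(nw_i):\ W_i\in I(X_{(i)})\text{ for }1\le i<n\Big\}.
\end{equation}
The test $\Lambda_t$ rejects when $T_n>t$. With $t=n\eta$ it is the test of \cite{LT}, except that we use the left limit of $F_l$. This matters only when an observation falls on a jump of $F_l$, and it allows null distributions with atoms.

Suppose $T_n<\infty$, let $w$ be the minimizer, and put $a_i=nw_i>0$. With $\varphi(a)=a-1-\log a\ge0$,
\begin{equation}\label{phi}
T_n=-\sum_i\log a_i=\sum_i\varphi(a_i).
\end{equation}
A \emph{valley} is a block of consecutive indices on which $a$ is constant and whose neighbors, where they exist, have larger values of $a$.

\begin{lemma}\label{lem1}
\begin{enumerate}
\item If $v_0=0$ and $v_i\in I(X_{(i)})$ for $1\le i\le n$, then $\sum_i(v_i-v_{i-1})/w_i\le n$.
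\item A valley $\{i,\dots,j\}$ has weight $w_i+\dots+w_j\ge|I(X_{(j)})|$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{appA}.

\subsection{Finite-sample optimality}
For $t>0$ and $0<\delta\le1$, define
\begin{equation}\label{rho}
L=\frac{\log(e+n\delta)}{\delta},\qquad d=\frac{\log(e+n/t)}{\delta},\qquad \rho=t^{1/3}d^{2/3}.
\end{equation}

\begin{theorem}\label{thm1}
Let the band have width at least $\delta$. For all $n\ge1$ and $t>0$:
\begin{enumerate}
\item $P_F(\Lambda_t)\le e^{-t+C\rho}$.
\item For every test $\Omega$ and every distribution $Q$ on $\cX$,
\[
P_M(\Omega,Q)\ge\big(1-e^{t+8L}P_F(\Omega)\big)\,P_M(\Lambda_t,Q).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{appB}. Since $L\ge1$, part 2) implies
\begin{equation}\label{oracle}
P_M(\Lambda_t,Q)\le2\beta_n(e^{-t-9L},Q)\qquad\text{for all }Q.
\end{equation}
The bound is multiplicative, so it remains informative however small the miss probability is.

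The term $L$ is dominated by $\rho$. If $t\ge d$, then $t\delta\ge1$ and $e+n\delta\le(e+n/t)t\delta$. Writing $t\delta=(d\delta)(t/d)$ gives
\begin{equation}\label{Lrho}
\frac L\rho\le\frac{2+\log(t/d)}{(t/d)^{1/3}}\le3,
\end{equation}
and the middle expression tends to zero as $t/d\to\infty$.

\section{Partly Degenerate Distribution Function Constraints}\label{sec3}
We now fix a band whose width may vanish, and let $n\to\infty$. For a sequence of tests $\Omega=(\Omega_n)$, put $e_F(\Omega)=\liminf_n-\frac1n\log P_F(\Omega_n)$. Define
\[
N=\{u(x):\ l(x)=u(x)\},\qquad
E(\eta,Q)=\inf\{D(R\|Q):\ D(R\|G)\le\eta\text{ for some }G\in\cF\}.
\]
For a continuous band, $N$ is a compact subset of $[0,1]$. It is the contact set of the two boundaries on the probability scale.

\begin{theorem}\label{thm2}
Let $\eta>0$ and $\Lambda=(\Lambda_{n\eta})_{n\ge1}$.
\begin{enumerate}
\item For a continuous band, $e_F(\Lambda)\ge\eta$ if and only if $|N|=0$. If $|N|>0$, then $e_F(\Lambda)\le(\eta-c_N)_+$, where $c_N=\frac{|N|}4\varphi\big(1+\frac{|N|}4\big)>0$.
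\item For any band, any sequence of tests with $e_F(\Omega)>\eta$, and any $Q$,
\[
\limsup_n-\tfrac1n\log P_M(\Omega_n,Q)\le E(\eta,Q)\le\liminf_n-\tfrac1n\log P_M(\Lambda_{n\eta},Q).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{appC}. Part 1) shows that the first assertion of \cite[Theorem~1]{LT} needs a hypothesis, and it supplies the exact one for continuous bands. On the contact set the weights are forced to equal uniform spacings, and their fluctuations add a term of order $n$ to $T_n$. Part 2) removes the smoothing from the second assertion. Its first inequality is the classical converse.

\section{Other Tests: A Converse}\label{sec4}
Theorem~\ref{thm1} leaves a gap of order $\rho$ between the log level of the ELRDF and that of its competitors. Every test that competes against all alternatives has such a gap.

\begin{theorem}\label{thm3}
There are absolute constants $c,C>0$ with the following property. Let the band be continuous, with width at most $\delta\le1/5$, and let $Cd\le t\le cn$. If a test $\Omega$ satisfies
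\[
P_M(\Omega,Q)\le e^{c\rho}\beta_n(e^{-t},Q)\qquad\text{for all }Q\notin\cF,
\]
then $P_F(\Omega)\ge e^{-t+c\rho}$.
\end{theorem}

Define the \emph{price of universality} at level $e^{-t}$ by
\[
\Delta_n(t)=\inf\big\{t+\log P_F(\Omega):\ P_M(\Omega,Q)\le2\beta_n(e^{-t},Q)\text{ for all }Q\notin\cF\big\}.
\]

\begin{corollary}\label{cor1}
Let the band be continuous, with $\delta\le|I(x)|\le\kappa\delta\le1/5$ for all $x$. For $C_\kappa d\le t\le c_\kappa n$,
\[
\Delta_n(t)\ \asymp\ t+\log P_F(\Lambda_t)\ \asymp\ t^{1/3}\Big(\frac{\log(e+n/t)}{\delta}\Big)^{2/3}.
\]
The positive constants $c_\kappa$, $C_\kappa$ and those implied by $\asymp$ depend only on $\kappa$. The order of $\Delta_n(t)$ is attained by $\Lambda_{t-9L}$.
\end{corollary}
Both results are proved in Appendix~\ref{appD}.

\section{Examples}\label{sec5}
\begin{example}[Kolmogorov and L\'evy balls]\label{ex1}
Let $F_0$ be a continuous CDF on $\mathbb R$. The Kolmogorov ball of radius $\delta\le1/10$ around $F_0$ is a continuous band on $[-\infty,\infty]$ with $\kappa=2$. For a fixed small $\eta$ and large $n\delta$, Corollary~\ref{cor1} gives
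\[
P_F(\Lambda_{n\eta})=\exp\big\{-n\eta+\Theta\big((n/\delta^2)^{1/3}\big)\big\}.
\]
The radius may therefore shrink at any rate with $n\delta\to\infty$ without affecting the exponent. If $n\delta$ stays at a large constant, the price of universality is proportional to $n$.

The L\'evy ball of radius $\delta$ also has width at least $\delta$. If $F_0$ has a density bounded by $B$, one may take $\kappa=2+2B$. The statistic of \cite{YC} is $n\inf_{G\in\cF}D(F_e\|G)$, which lies between $T_n$ and $T_n+5L$ by \eqref{sandwich} below. So Theorem~\ref{thm1} holds for it too, with a larger $C$.

Allowing mass at $\pm\infty$ changes nothing for real data. Such mass can be moved to finite points without leaving either ball. Hence a test on $\mathbb R^n$ keeps its $P_F$ when it is extended by accepting all samples with an infinite entry. The distributions in Appendix~\ref{appD} can also be taken on $\mathbb R$.
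\end{example}

\begin{example}[Boundaries that touch]
Let $\Phi$ be the standard normal CDF. The band $\Phi(x-1)\le F(x)\le\Phi(x+1)$ has $N=\{0,1\}$, so the ELRDF has optimal exponents in the sense of Theorem~\ref{thm2}. Now suppose that two continuous boundaries coincide on an interval on which they are not constant. Then $|N|>0$, and the false alarm exponent is zero for all $\eta\le c_N$. This includes the case of a single continuous null distribution.
\end{example}

\section{Conclusion}\label{sec6}
For a continuous band of width of order $\delta$, not knowing the alternative costs order $t^{1/3}[\delta^{-1}\log(e+n/t)]^{2/3}$ in the log false alarm probability, and the ELRDF attains this order. When the boundaries touch, the measure of the contact set decides whether the nominal exponent is valid. We have not determined the leading constant, and the converse does not cover fixed levels or large values of $t/n$.

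\appendices
\section{Proof of Lemma~\ref{lem1}}\label{appA}
Moving $W_i$ alone changes only $w_i$ and $w_{i+1}$, and bringing these closer together lowers the objective in \eqref{stat}. Hence, for $i<n$,
\begin{equation}\label{kkt}
w_i<w_{i+1}\ \Rightarrow\ W_i=u(X_{(i)}),\qquad w_i>w_{i+1}\ \Rightarrow\ W_i=l(X_{(i)}).
\end{equation}
Summation by parts gives
\[
\sum_{i=1}^n\frac{v_i-v_{i-1}}{w_i}-n=\sum_{i<n}(v_i-W_i)\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big)+\frac{v_n-1}{w_n}.
\]
Every term on the right is nonpositive by \eqref{kkt}, which proves 1).

For a valley $\{i,\dots,j\}$, \eqref{kkt} shows that $W_j$ equals $u(X_{(j)})$, or $1$ if $j=n$. Likewise $W_{i-1}$ equals $l(X_{(i-1)})$, or $0$ if $i=1$. Since $l$ is nondecreasing, $W_j-W_{i-1}\ge u(X_{(j)})-l(X_{(j)})$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm1}}\label{appB}
\subsection{False alarm probability}
We start with a penalized Shtarkov integral for one monotone run. For $0<\eps\le1$ and $1\le b\le\infty$, let $S_0(b)=1$ and
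\[
S_m(b)=\int_{(0,\infty)^m}\ \sup_{a}\ \prod_{i=1}^m\frac1{a_i}\exp\Big\{-\frac{y_i}{a_i}-\eps\varphi(a_i)\Big\}\,dy,
\]
where the supremum is over positive sequences with $e^{-b}\le a_1\le\dots\le a_m$. Nonincreasing sequences give the same value.

\begin{lemma}\label{lem2}
For every $s>0$,
\[
\log S_m(b)\le sm+C\eps^{-1/2}\big[\min(b,\eps^{-1/2})+\log(e+\eps/s)\big].
\]
\end{lemma}
\begin{IEEEproof}
As a function of $\log a_i$, the logarithm of the $i$th factor is strictly concave and tends to $-\infty$ at both ends. Its derivative is $(y_i-\mu(a_i))/a_i$, where $\mu(a)=a(1-\eps+\eps a)$. So the maximizer exists and is unique. It consists of a possibly empty first block with value $e^{-b}$, followed by constant blocks with lengths $k_1,\dots,k_r$ and values $e^{-b}<\alpha_1<\dots<\alpha_r$.

Consider one of the latter blocks, with length $k$ and value $\alpha$. The whole block can be moved up or down, so the mean of its $y_i$ is $\mu=\mu(\alpha)$. Any initial segment can be moved down, so the mean over that segment is at least $\mu$. For almost every vector in $(0,\infty)^k$, exactly one cyclic shift has this property, namely the one that starts after the minimum of the centered partial sums. The contribution of the block to the integrand depends only on the sum $k\mu$. Integrating out the other $k-1$ coordinates therefore leaves
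\[
\frac1k\,\frac{(k\mu)^{k-1}}{(k-1)!}\,\alpha^{-k}e^{-k\mu/\alpha-k\eps\varphi(\alpha)}\,k\,d\mu
=\frac{k^ke^{-k}}{k!}\,e^{-k\varphi(\mu/\alpha)-k\eps\varphi(\alpha)}\frac{d\mu}\mu
\le\frac{e^{-k\eps\varphi(\alpha)}}{\sqrt k}\,\frac{d\alpha}\alpha .
\]
Here we used $k^ke^{-k}/k!\le(2\pi k)^{-1/2}$ and $d\mu/\mu\le2\,d\alpha/\alpha$. The block with value $e^{-b}$ integrates to at most one.

Multiply by $e^{sm}\prod_je^{-sk_j}\ge1$ and sum over $r$ and all $k_1,\dots,k_r\ge1$. The ordering of the $\alpha_j$ gives a factor $1/r!$. Thus $S_m(b)\le e^{sm+\Sigma}$, where
\[
\Sigma=\sum_{k\ge1}\frac{e^{-sk}}{\sqrt k}\,h(k\eps),\qquad h(z)=\int_{-b}^\infty e^{-z(e^\theta-1-\theta)}d\theta.
\]
For $z\ge1$, Stirling's formula gives $h(z)\le e^zz^{-z}\Gamma(z)\le Cz^{-1/2}$. The terms with $k\ge1/\eps$ therefore sum to at most
\[
C\eps^{-1/2}\sum_{k\ge1/\eps}\frac{e^{-sk}}k\le C\eps^{-1/2}\log(e+\eps/s).
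\]
The function $e^\theta-1-\theta$ is at least $(|\theta|-1)_+$ for $\theta<0$ and at least $\theta^4/24$ for $\theta>0$. So $h(z)\le\min(b,e/z)+Cz^{-1/4}$ for $z<1$. The terms with $k<1/\eps$ thus sum to at most $C\min(b\eps^{-1/2},\eps^{-1})+C\eps^{-1/2}$.
\end{IEEEproof}

For the moment let the band be arbitrary. Fix $F\in\cF$ and write $X_i=F^{-1}(V_i)$ with independent uniform $V_i$. Then $V_{(i)}\in I(X_{(i)})$. In particular, $W_i=V_{(i)}$ for $i<n$ is feasible in \eqref{stat}, and $T_n<\infty$ almost surely. Put $Y_i=n(V_{(i)}-V_{(i-1)})$, with $V_{(0)}=0$. The vector $Y$ has density at most $n!/n^n\le e\sqrt n\,e^{-n}$. Lemma~\ref{lem1} gives $\sum_iY_i/a_i\le n$. By \eqref{phi}, on the event $T_n>t$,
\begin{equation}\label{event}
\prod_{i=1}^n\frac1{a_i}\exp\Big\{-\frac{Y_i}{a_i}-\eps\varphi(a_i)\Big\}\ge e^{(1-\eps)t-n}.
\end{equation}

Say that $a$ has \emph{shape} $(m_j,b_j)_{j\le k}$ if it is a concatenation of $k$ monotone runs, where run $j$ has length $m_j\ge0$ and is bounded below by $e^{-b_j}$, and the runs are alternately nonincreasing and nondecreasing. Fix a shape. Replace the left side of \eqref{event} by its supremum over sequences of that shape, and integrate against the bound on the density of $Y$. The integral factors over the runs, and Lemma~\ref{lem2} yields
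\begin{align}
&\log\Pr\{T_n>t,\ a\text{ has the given shape}\}\nonumber\\
&\qquad\le-(1-\eps)t+sn+\log(e\sqrt n)+C\eps^{-1/2}\sum_{j=1}^k\big[\min(b_j,\eps^{-1/2})+\log(e+\eps/s)\big].\label{master}
\end{align}
Cut $a$ after each valley, and after a maximum between each two consecutive valleys. This produces two runs per valley, possibly empty, both bounded below by the value of that valley.

Now let the width be at least $\delta$. By Lemma~\ref{lem1} there are at most $1/\delta$ valleys, and a valley of length $m$ has value $\alpha\ge n\delta/m$. Hence the reciprocals of the valley values sum to at most $1/\delta$. Give the two runs of a valley the integer
\[
b=\max\{1,\lceil\log(1/\alpha)\rceil\}\le1+1/\alpha.
\]
Append empty runs with $b=1$ until there are $k=2\lfloor1/\delta\rfloor$ runs. Then $1/\delta\le k\le2/\delta$ and $\sum_jb_j\le4/\delta$. The number of such shapes is at most $\binom{n+k}{k}2^{4/\delta}\le e^{CL}$. Also $\log n\le2L$. Summing \eqref{master} over these shapes gives
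\[
\log P_F(\Lambda_t)\le-t+\eps t+sn+C\eps^{-1/2}\delta^{-1}\log(e+\eps/s)+CL.
\]
If $t\ge d$, take $\eps=(d/t)^{2/3}$ and $s=\eps t/n$. Then $\eps t=sn=\eps^{-1/2}d=\rho$, and $L\le3\rho$ by \eqref{Lrho}. If $t<d$, then $\rho>t$ and the claim is trivial. This proves part 1).

\subsection{Miss probability}
The band has width at least $\delta$ throughout this subsection. For $A\subseteq\cX$ let
\[
\nu(A)=\Big|\bigcup_{x\in A}I(x)\Big|.
\]
The union has finitely many components, each of length at least $\delta$.

\begin{lemma}\label{lem3}
If $f:\cX\to[0,\infty)$ satisfies $\int_0^\infty\nu(f>y)\,dy\le1$, then $\sum_i\log f(X_i)\le T_n+5L$ for every sample.
\end{lemma}
\begin{IEEEproof}
We may assume $T_n<\infty$. Put $\gamma=1/(e+n\delta)$ and
\[
g(v)=\max\Big\{\gamma,\ \sup_{x:\,v\in I(x)}f(x)\Big\},\qquad 0\le v\le1.
\]
For $y\ge\gamma$, the set $\{g>y\}$ is the union of the $I(x)$ with $f(x)>y$. Its measure is $\nu(f>y)\le\min(1,1/y)$, so it has at most $\min(1,1/y)/\delta$ components. It also follows that $\int g\le1+\gamma$ and $g\le1/\delta$.

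Let $g_i$ be the infimum of $g$ over $[W_{i-1},W_i]$. By concavity of the logarithm,
\[
\sum_i\log g_i-T_n=\sum_i\log(nw_ig_i)\le n\log\sum_iw_ig_i\le n\gamma\le L.
\]
If $g_i<y<g(W_i)$, then $W_i$ is the first of the points $W_0<\dots<W_n$ in its component of $\{g>y\}$. The number of such $i$ is at most the number of components, and so
\[
\sum_{i<n}\log\frac{g(W_i)}{g_i}\le\int_\gamma^\infty\frac{\min(1,1/y)}{\delta y}\,dy=\frac{1+\log(1/\gamma)}\delta\le2L.
\]
Finally, $f(X_{(i)})\le g(W_i)$ for $i<n$, and $\log(f(X_{(n)})/g_n)\le\log(1/(\delta\gamma))\le2L$. Adding the bounds proves the lemma.
\end{IEEEproof}

We also need a reverse Chernoff bound; see \cite{ZZ} for other inequalities of this type.

\begin{lemma}\label{lem4}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in $[0,1]$ with $P(\xi_1=1)\ge\delta$, and let $\Pi=\xi_1\cdots\xi_n$. For $0<z\le1$,
\[
P(\Pi\ge z)\ge\frac{\delta}{4n}B,\qquad\text{where } B=\inf_{\lambda>0}z^{-\lambda}(\E\xi_1^\lambda)^n.
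\]
\end{lemma}
\begin{IEEEproof}
For $\lambda\ge0$ put $M(\lambda)=\E[\xi_1^\lambda;\xi_1>0]$, and let $P_\lambda$ have density $\Pi^\lambda\mathbf 1_{\{\Pi>0\}}/M(\lambda)^n$ with respect to $P$. The function $p(\lambda)=P_\lambda(\Pi\ge z)$ is continuous and tends to $1$ as $\lambda\to\infty$. If $p(0)\ge1/2$, then $P(\Pi\ge z)=M(0)^np(0)\ge B/2$.

Otherwise choose $\lambda$ with $p(\lambda)=1/2$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that $\operatorname{Var}Z\le\sum_i\E(Z-Z_i)^2$ when $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th one. Apply it under $P_\lambda$ to $Z=\mathbf 1_{\{\Pi\ge z\}}$, with $Z_i$ obtained by replacing $\xi_i$ by $1$. With $\Pi'=\xi_2\cdots\xi_n$, this gives
\[
P_\lambda(\Pi<z\le\Pi')\ge\frac1{4n}.
\]
On this event $dP_\lambda/dP\le z^\lambda/M(\lambda)^n\le1/B$. Hence $P(\Pi'\ge z)\ge B/(4n)$. To finish, note that $P(\Pi\ge z)\ge\delta P(\Pi'\ge z)$.
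\end{IEEEproof}

We use the following case of the Huber--Strassen theorem \cite[Theorem~4.1]{HS}. Let $\nu$ be a monotone set function on the Borel sets of a compact metric space $\cX$, with $\nu(\emptyset)=0$ and $\nu(\cX)=1$. Suppose that it is continuous along increasing sequences of sets and along decreasing sequences of closed sets, and that $\nu(A\cup A')+\nu(A\cap A')\le\nu(A)+\nu(A')$. Then for each probability measure $Q$ there are a probability measure $P^*\le\nu$ and a version $\pi:\cX\to[0,\infty]$ of the likelihood ratio $dQ/dP^*$ such that
\begin{equation}\label{lfd}
P^*(\pi>y)=\nu(\pi>y)\qquad\text{for all }y\ge0.
\end{equation}

Our $\nu$ meets these conditions. It is normalized by \eqref{coupling}. Continuity along decreasing closed sets holds because $\{x:l(x)\le v\le u(x)\}$ is compact for each $v$. The other conditions are immediate from the definition. Testing $P^*\le\nu$ on $[x_-,x]$ and $(x,x_+]$ shows that $P^*\in\cF$.

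Every nonempty set has $\nu\ge\delta$, while $P^*(\pi>y)\le1/y$. So \eqref{lfd} forces $\pi\le1/\delta$ everywhere, and hence $dQ=\pi\,dP^*$. Letting $y\uparrow\sup\pi$ in \eqref{lfd} gives $P^*(\pi=\sup\pi)\ge\delta$. Put $\xi=\pi/\sup\pi$ and $\Pi=\prod_i\xi(X_i)$.

Let $z$ be the supremum of $\Pi$ over the acceptance region $\{T_n\le t\}$. If that region is empty or $z=0$, then $P_M(\Lambda_t,Q)=0$ and there is nothing to prove. Otherwise, by \eqref{lfd}, Lemma~\ref{lem3} applies to $f=\xi^\lambda/\E_{P^*}\xi^\lambda$ for every $\lambda>0$. It gives
\[
z^\lambda(\E_{P^*}\xi^\lambda)^{-n}\le e^{t+5L}.
\]
We have $\log(4n/\delta)=\log(n\delta)+2\log(2/\delta)\le3L$, so Lemma~\ref{lem4} yields $(P^*)^n(\Pi\ge z)\ge e^{-t-8L}$.

Let $\tau=e^{t+8L}P_F(\Omega)$, which we may assume is below $1$. Consider the likelihood ratio test that rejects if $\Pi>z$, and rejects with probability $\tau$ if $\Pi=z$. Its size under $P^*$ is at least $\tau e^{-t-8L}\ge\E_{P^*}\Omega$. By the Neyman--Pearson lemma, its miss probability at $Q$ is at most that of $\Omega$. Therefore
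\[
P_M(\Omega,Q)\ge(1-\tau)\,Q^n(\Pi\le z)\ge(1-\tau)\,Q^n(T_n\le t).
\]
This proves part 2). \hfill$\Box$

We record one more consequence for bands of width at least $\delta$:
\begin{equation}\label{sandwich}
T_n\le n\inf_{G\in\cF}D(F_e\|G)\le T_n+5L.
\end{equation}
For the upper bound, take $Q=F_e$ above and apply Lemma~\ref{lem3} to $f=\pi$. For the lower bound, fix $G\in\cF$. If $x$ occurs $m$ times in the sample, place the corresponding $W_i$ at $G(x-)+jG(\{x\})/m$ for $1\le j\le m$, and then reset $W_n=1$. These weights are feasible, and $nw_i\ge G(\{X_{(i)}\})/F_e(\{X_{(i)}\})$.

\section{Proof of Theorem~\ref{thm2}}\label{appC}
In part 1), let $F\in\cF$ and $X_i=F^{-1}(V_i)$ as before.

\emph{Part 1), the case $|N|=0$.} Let $N_\delta$ be the union of the intervals $I(x)$ of length at most $\delta$. By continuity and compactness, these sets are compact and decrease to $N$ as $\delta\downarrow0$. Fix $\eps,\zeta\in(0,1)$, and choose $\delta$ with $2|N_\delta|^\zeta\le e^{-\eta}$. The probability that at least $\zeta n$ of the $V_i$ lie in $N_\delta$ is at most $2^n|N_\delta|^{\zeta n}\le e^{-n\eta}$.

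At most $1/\delta$ valleys have weight above $\delta$. By Lemma~\ref{lem1}, the last index $j$ of any other valley has $V_{(j)}\in N_\delta$. Outside the event just bounded, $a$ therefore has a shape with $k=2\lceil\zeta n+1/\delta\rceil$ runs and all $b_j=\infty$. Taking $s=\eps$ in \eqref{master} gives
\[
P_F(\Lambda_{n\eta})\le e^{-n\eta}+e\sqrt n\binom{n+k}{k}\exp\{-(1-\eps)n\eta+\eps n+Ck/\eps\}.
\]
Let $n\to\infty$, then $\zeta\to0$, and then $\eps\to0$. We obtain $e_F(\Lambda)\ge\eta$.

\emph{Part 1), the case $\omega=|N|>0$.} Since $l$ and $u$ are monotone, no $I(x)$ has a point of $N$ in its interior. A point of $N$ that lies in a nondegenerate $I(x)$ is thus an endpoint of a component of $[0,1]\setminus N$, and there are only countably many of these. So, almost surely, the constraints in \eqref{stat} force $W_i=V_{(i)}$ whenever $i<n$ and $V_{(i)}\in N$.

Consider the spacings between consecutive points of $\{V_3,\dots,V_n\}$. The fraction with both endpoints in $N$ tends to $\omega$ in probability. To see this, cover $N$ by a finite union of intervals $O$ with $|O\setminus N|$ small. The corresponding fraction for $O$ tends to $|O|$, and each point in $O\setminus N$ affects at most two spacings. Also, the empirical law of the spacings multiplied by $n$ tends to the standard exponential law \cite{pyke}, which gives $[1-\omega/4,1+\omega/4]$ probability at most $\omega/2$. Hence the following holds with probability tending to one: the largest point exceeds $1-\omega/2$, and at least $\omega n/3+3$ spacings have both endpoints in $N$ and scaled length outside $[1-\omega/4,1+\omega/4]$.

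Let $H=\lceil e^{n(\eta-c_N)_+}\rceil$, and divide $[0,1]$ into $H$ equal cells. By the Cauchy--Schwarz inequality, with probability at least $\omega^2/(4H)$ the points $V_1,V_2$ both lie in $N\cap[0,1-\omega/2]$ and in the same cell. This event is independent of the previous one.

Suppose both events occur. Discard the last spacing and those that contain $V_1$ or $V_2$. At least $\omega n/3$ of the selected spacings remain, and each equals a weight $w_i$ with $\varphi(a_i)\ge\varphi(1+\omega/4)$. In addition, the weight that follows $\min(V_1,V_2)$ is at most $1/H$. By \eqref{phi},
\[
T_n\ge\tfrac43c_Nn+\log(H/n)-1>n\eta
\]
for large $n$. Thus $P_F(\Lambda_{n\eta})\ge\omega^2/(8H)$ for large $n$, and $e_F(\Lambda)\le(\eta-c_N)_+$.

\emph{Part 2).} Take $G\in\cF$ and $R$ with $D(R\|G)\le\eta$ and $D(R\|Q)<\infty$. For $\eta<\eta'<e_F(\Omega)$, the law of large numbers gives
\[
\E_R\Omega_n\le e^{n\eta'}P_F(\Omega_n)+R^n\Big(\sum_i\log\frac{dR}{dG}(X_i)>n\eta'\Big)\longrightarrow0.
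\]
The same change of measure, applied to $1-\Omega_n$ and $Q$, gives $P_M(\Omega_n,Q)\ge(1-o(1))e^{-n(D(R\|Q)+\eps)}$ for every $\eps>0$. This proves the first inequality.

For the second, let $\cF^\delta$ be the band with boundaries $(l-\delta)_+$ and $\min(u+\delta,1)$. It has width at least $\delta$, and widening a band can only decrease $T_n$. By \eqref{sandwich}, for large $n$ the event $T_n\le n\eta$ implies that $F_e$ belongs to
\[
\mathcal R_\delta=\{R:\ D(R\|G)\le\eta+\delta\text{ for some }G\in\cF^\delta\}.
\]
Bands on $\cX$ are weakly compact and $D$ is jointly lower semicontinuous, so $\mathcal R_\delta$ is compact. Sanov's upper bound \cite[Theorem~6.2.10]{DZ} gives
\[
\liminf_n-\tfrac1n\log P_M(\Lambda_{n\eta},Q)\ge\min_{R\in\mathcal R_\delta}D(R\|Q).
\]
Let $\delta\downarrow0$ and take a limit point $(R,G)$ of minimizing pairs. Then $G\in\cF$ and $D(R\|G)\le\eta$. By lower semicontinuity, the limit of the right side is at least $E(\eta,Q)$. \hfill$\Box$

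\section{Proofs of Theorem~\ref{thm3} and Corollary~\ref{cor1}}\label{appD}
We construct one null distribution and $e^{c\rho}$ alternatives. Each alternative forces $\Omega$ to reject on a set whose null probability is not much smaller than $e^{-t}$, and these sets are disjoint.

\emph{Step 1: the null distribution.} Let $K=\lfloor(1/\delta-1)/4\rfloor$, so that $1/10\le K\delta\le1/4$. Call the intervals $((2j-1)\delta,2j\delta)$, $1\le j\le2K$, \emph{windows}. Their complement in $[0,1]$ consists of closed \emph{gaps} of length at least $\delta$.

Define a Borel map $q:[0,1]\to\cX$ as follows. The points used exist because $l$ and $u$ are continuous, $l(x_-)=0$, $u(x_-)\le\delta$ and $u(x_+)=1$.
\begin{itemize}
\item For $v$ in a window, $q(v)$ is the least $x$ with $u(x)=v$.
\item For a gap $[p,p']$, fix $x'$ with $u(x')=p'$, and note that $l(x')\ge p$. Put $q(v)=x'$ for $v\in[l(x'),p']$. For $v\in[p,l(x'))$, let $q(v)$ be the least $x$ with $l(x)=v$.
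\end{itemize}
In all cases $v\in I(q(v))$. So for uniform $V$, the law of $q(V)$ belongs to $\cF$. If $v$ is in a gap, then $I(q(v))$ lies in that gap. If $v$ is in a window, then $I(q(v))\subseteq[v-\delta,v]$.

Let $r$ be a positive, nonconstant step density on $[0,1]$ that equals its maximum on the gaps and is nonincreasing on each window. Put $f(x)=\min_{I(x)}r$. The inclusions just noted and \eqref{coupling} give
\begin{equation}\label{evar}
f(q(v))=r(v)\ \text{ for all }v,\qquad \E_Ff\le1\ \text{ for all }F\in\cF.
\end{equation}

\emph{Step 2: a constraint on $\Omega$.} Let $B=\int r^2>1$, and let $Q$ be the law of $q(V)$ when $V$ has density $r^2/B$. Then $\E_Qf=\int r^3/B\ge B>1$, so $Q\notin\cF$. On $[0,1]^n$ put
\[
Z=\sum_i\log r(v_i),\qquad\psi=\Omega(q(v_1),\dots,q(v_n)),
\]
and let $R$ be the product law with density $e^Z$. By \eqref{evar} and Markov's inequality, the test that rejects when $\prod_if(X_i)>e^t$ has $P_F\le e^{-t}$. Hence
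\[
\beta_n(e^{-t},Q)\le B^{-n}\E_R[e^Z;Z\le t]\le B^{-n}e^t.
\]
Also $P_M(\Omega,Q)=B^{-n}\E_R[(1-\psi)e^Z]$. The hypothesis of the theorem therefore implies
\begin{equation}\label{force}
\E_R[(1-\psi)e^Z]\le e^{t+c\rho}.
\end{equation}

\emph{Step 3: a family of densities.} Set
\[
J=\Big\lfloor\log_4\frac n{240t}\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac{t\delta}{140J}\Big)^{1/3}\Big\rfloor,\qquad k=KJm.
\]
For $140d\le t\le n/960$ we have $J\ge1$, $J\asymp\log(e+n/t)$ and $m\ge1$. It follows that $k\asymp\rho$, with absolute constants, and that $k\le KJm^3\le t$.

In each window place adjacent segments $h=0,\dots,J-1$ from left to right, with the last one ending at the right end of the window. Segment $h$ has length $\delta4^{-h}/2$ and is divided into $m$ equal cells. Index the coordinates of $\sigma\in\{0,1\}^k$ by $(j,h,i)$, where $1\le j\le K$, $0\le h<J$ and $1\le i\le m$. On cell $i$ of segment $h$ in window $2j-1$, let
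\[
\theta_\sigma=2^h\Big(1+\frac{i-1+\sigma_{jhi}}m\Big).
\]
In window $2j$ use the same formula with $1-\sigma_{jhi}$ in place of $\sigma_{jhi}$. Put $\theta_\sigma=0$ elsewhere.

Then $0\le\theta_\sigma\le2^J$, and $\theta_\sigma$ is nondecreasing on each window. Because the windows are paired, the law of $\theta_\sigma$ under Lebesgue measure does not depend on $\sigma$. With $d_H$ the Hamming distance,
\begin{equation}\label{theta}
\frac J{10}\le\int\theta_\sigma^2\le J,\qquad\int(\theta_\sigma-\theta_{\sigma'})^2=\frac{\delta}{m^3}\,d_H(\sigma,\sigma').
\end{equation}
Since $\theta_\sigma$ vanishes on a set of measure at least $1/2$, its variance lies in $[J/20,J]$.

For $0<A\le2^{-J}$ let $r_\sigma=e^{-A\theta_\sigma}/\int e^{-A\theta_\sigma}$. This density has the form required in Step~1 and takes values in $[1/e,e]$. So the variance of $\theta_\sigma$ under $r_\sigma$ lies in $[J/60,3J]$. The derivative in $A$ of $\int r_\sigma\log r_\sigma$ is $A$ times that variance, whence
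\[
\frac{A^2J}{120}\le\int r_\sigma\log r_\sigma\le\frac{3A^2J}2.
\]
At $A=2^{-J}$ the lower bound is at least $2t/n$. We can thus choose one $A$ such that, for all $\sigma$,
\begin{equation}\label{tune}
n\int r_\sigma\log r_\sigma=t+\frac k{32},\qquad\frac{2t}3\le nA^2J\le240t.
\end{equation}

Let $Z_\sigma$ and $R_\sigma$ be as in Step~2 for $r=r_\sigma$. Under $R_\sigma$, the variance of $Z_\sigma$ lies in $[t/90,720t]$, and its centered summands are bounded by $1$. By the Berry--Esseen inequality, whose constant is below $1$, the CDF of $Z_\sigma$ is within $(\operatorname{Var}Z_\sigma)^{-1/2}$ of the normal CDF with the same mean and variance. Since $6/\sqrt{2\pi}>2$, there is an absolute $c_1>0$ such that, for $t$ above an absolute constant,
\begin{equation}\label{slab}
R_\sigma\big(|Z_\sigma-t-k/32|\le3\big)\ge c_1t^{-1/2}.
\end{equation}

\emph{Step 4: disjoint rejection sets.} By the Gilbert--Varshamov bound there is a set $\mathcal S\subseteq\{0,1\}^k$ of at least $e^{k/8}$ vectors with pairwise distances at least $k/4$. On $[1/e,e]$ we have $(\sqrt x-\sqrt y)^2\ge(\log x-\log y)^2/(4e)$. For distinct $\sigma,\sigma'\in\mathcal S$, \eqref{theta} and \eqref{tune} then give
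\[
\frac n2\int(\sqrt{r_\sigma}-\sqrt{r_{\sigma'}})^2\ge\frac{nA^2}{8e}\cdot\frac{k\delta}{4m^3}\ge\frac{t\delta}{48eJm^3}\,k\ge k.
\]
Consequently $R_\sigma(Z_{\sigma'}\ge Z_\sigma)\le(\int\sqrt{r_\sigma r_{\sigma'}})^n\le e^{-k}$. The sets
\[
G_\sigma=\big\{|Z_\sigma-t-k/32|\le3,\ \ Z_\sigma>Z_{\sigma'}\text{ for all }\sigma'\in\mathcal S\setminus\{\sigma\}\big\},\qquad\sigma\in\mathcal S,
\]
are disjoint. By \eqref{slab}, $R_\sigma(G_\sigma)\ge c_1t^{-1/2}-(2/e)^k$.

Choose the constant $c\le1/960$ of the theorem so that $c\rho\le k/64$. Then \eqref{force} gives $\E_{R_\sigma}[1-\psi;G_\sigma]\le e^{3-k/64}$, and so
\[
\E_{R_\sigma}[\psi;G_\sigma]\ge c_1t^{-1/2}-(2/e)^k-e^{3-k/64}\ge e^{3-k/32}.
\]
The last inequality holds when the constant $C$ of the theorem is large, because $k\asymp\rho\ge t^{1/3}$ and $t\ge Cd\ge C$. Using the null distribution of Step~1, we conclude that
\[
P_F(\Omega)\ge\int_{[0,1]^n}\psi\ \ge\sum_{\sigma\in\mathcal S}\E_{R_\sigma}[\psi e^{-Z_\sigma};G_\sigma]
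\ge e^{k/8}\,e^{-t-k/32-3}\,e^{3-k/32}=e^{-t+k/16}\ge e^{-t+c\rho}.
\]
This proves Theorem~\ref{thm3}. \hfill$\Box$

\emph{Proof of Corollary~\ref{cor1}.} By \eqref{Lrho}, a large $C_\kappa$ makes $L/\rho$ as small as we wish. In particular we may assume $9L\le t/2$, since $\rho\le t$. Replacing $t$ by $t\pm9L$, or $\delta$ by $\kappa\delta$, then changes $d$ and $\rho$ by factors bounded in terms of $\kappa$. Since $\rho\ge t^{1/3}$ is large, the factor $2$ is admissible in Theorem~\ref{thm3}.

Theorem~\ref{thm3}, applied with $\kappa\delta$, gives $\Delta_n(t)\ge c'_\kappa\rho$ for some $c'_\kappa>0$. By \eqref{oracle}, the test $\Lambda_{t-9L}$ is feasible in the definition of $\Delta_n(t)$. Theorem~\ref{thm1} then gives $\Delta_n(t)\le9L+C\rho$, which is of order $\rho$.

The upper bound on $t+\log P_F(\Lambda_t)$ is part 1) of Theorem~\ref{thm1}. For the lower bound, \eqref{oracle} allows us to apply Theorem~\ref{thm3} to $\Omega=\Lambda_t$, with $t+9L$ in place of $t$. After decreasing $c'_\kappa$ if necessary, this gives $t+\log P_F(\Lambda_t)\ge c'_\kappa\rho-9L\ge c'_\kappa\rho/2$. \hfill$\Box$

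\end{document}
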